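# Sharp Bounds on Tiered Benefit under Monotonicity: The Minimax Rate with a Categorical Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the sharp bounds on the *probability of tiered benefit* can be learned under strong monotonicity. The outcome has $K\ge3$ ordered tiers, the adjustment covariate takes $d$ values, treatment is conditionally ignorable, and the unknown propensity score stays a fixed distance from 0 and 1. We find the minimax error for the identified interval, up to constant factors, for every sample size $n$ and all $d$ and $K$. The rate has three regimes, and in the middle one it decreases only as $n^{-1/4}$. With $L=\log(ed)$, uniformly consistent estimation is possible if and only if $n\gg dK/L+dK^2/L^3$. The lower bound already holds in a randomized trial, and it limits the precision of every uniformly valid uncertainty region. Bounds built from learned individualized rules, which are the targets of one-step corrections, require $n\gg dK^2$. Without monotonicity, $n\gg d$ suffices for the corresponding sharp bounds, however large $K$ is.

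## 1 Introduction

Many questions about a treatment concern the people whose outcome it changes. One may ask, for instance, what fraction of students would reach a higher mastery tier with an intervention than without it. De Aguas, Krumscheid, Pensar and Biele (2025) call this fraction the *probability of tiered benefit*. They show that with three or more tiers it remains unidentified even if treatment harms nobody, and they bound it with and without this monotonicity assumption. For the bounds without monotonicity, they develop one-step and stabilized one-step estimators.

Their upper bound under monotonicity can be narrowed, and the best possible replacement follows from known coupling results. This leaves a statistical question: how much of the narrowing can be recovered from data? We answer it up to constant factors.

**Settings:** We work within one stratum of the population and observe $n$ independent copies of $(W,A,Y)$. The covariate $W$ takes $d$ values, called *cells*, the exposure $A$ is binary, and the outcome $Y$ has $K\ge3$ ordered tiers. We assume monotonicity, conditional ignorability and strict overlap. The cell probabilities, propensity scores and outcome distributions are unknown, and no model links different cells.

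**Applied motivation:** An analyst of test scores or clinical scales must choose how many tiers to distinguish and how finely to adjust for covariates. Monotonicity is attractive because it shortens the identified interval. Our results give the worst-case sample size needed to learn that shorter interval, as a function of both choices.

**Main contribution:** Put $L=\log(ed)$. The minimax error for the identified interval has the following order, truncated at 1:

| Units per cell | Minimax error |
|---|---|
| $n/d\le L$ | $\{dK/(nL)\}^{1/2}$ |
| $L\le n/d\le K^2L$ | $\{dK^2/(nL^3)\}^{1/4}$ |
| $n/d\ge K^2L$ | $\{dK^2/(nL)\}^{1/2}$ |

The lower bound applies to all estimators and all uniformly valid uncertainty regions (Theorem 2). One estimator attains the rate in all three regimes without knowing the propensity score (Theorem 3). We also find the best worst-case accuracy of bounds based on learned rules. Their sample size threshold for consistency exceeds the optimal one by a factor of order $\min\{KL,L^3\}$ (Proposition 5).

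Monotonicity has two opposing effects. It turns a maximum over tiers into a sum, whose errors can align and produce the factor $K^2$. It also places the kinks of that sum near the boundary of the model, where polynomials approximate unusually well. This produces the factor $L^3$.

**Related literature:** Lu, Ding and Dasgupta (2018) give the sharp bounds without monotonicity. Under monotonicity, Zhang, Geng, Li and Ding (2024, Theorem 3) give sharp tier-by-tier bounds, and Côté and Wang (2026, Proposition 2) show that the quantile coupling maximizes the probability of benefit. We claim no novelty for the identification formulas in Section 3.

Hirano and Porter (2012) rule out regular estimation of nondifferentiable functionals. Inference through learned rules or dual variables is developed by Luedtke and van der Laan (2016), Kallus (2022), and Ji, Lei and Spector (2023). When $K=2$, our parameter is an average treatment effect. For that problem with $d$ cells, Zeng, Balakrishnan, Han and Kennedy (2024) prove a lower bound of order $n^{-1/2}+d/(n\log n)$ for $d\lesssim n\log n$, and Tan and Syrgkanis (2026) report a matching estimator. We know of no earlier minimax rate for the monotone bounds with $K\ge3$.

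We use the polynomial approximation and moment matching method of Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2016). The closest technical work is by Jiao, Han and Weissman (2018) on the $L_1$ distance. Our first regime has the form of their rate, and we borrow their use of a pilot sample and of improved approximation near an endpoint. Their endpoint comes from a small probability. Ours comes from a sign constraint on the difference of two possibly large conditional probabilities with unknown denominators. Our treatment of those denominators borrows the Chebyshev amplification behind amplitude estimation (Brassard, Høyer, Mosca and Tapp, 2002).

## 2 The probability of tiered benefit under monotonicity

Let $W\in[d]$, $A\in\{0,1\}$ and $Y=Y^A\in[K]$, where $Y^0,Y^1$ are the potential outcomes. The parameter of interest is
$$\mathrm{PB}=\mathbb P(Y^1>Y^0).$$

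**Assumption 1 (Strong monotonicity, nonharmful treatment).** $Y^1\ge Y^0$ almost surely.

**Assumption 2 (Conditional ignorability).** $Y^a\perp\!\!\!\perp A\mid W$ for $a=0,1$.

**Assumption 3 (Strict overlap).** For a given $\eta\in(0,1/2]$, the propensity score $\pi(w)=\mathbb P(A=1\mid W=w)$ lies in $[\eta,1-\eta]$.

In each cell of positive probability, define
$$p_k(w)=\mathbb P(Y=k\mid W=w,A=0),\qquad q_k(w)=\mathbb P(Y=k\mid W=w,A=1),$$
$$\Delta_k(w)=\sum_{j>k}\{q_j(w)-p_j(w)\}.$$
Let $\mathfrak P$ be the set of laws of $(W,A,Y)$ that satisfy Assumption 3 and have $\Delta_k(w)\ge0$ for all $k,w$. These are exactly the observed laws compatible with the three assumptions.

The symbols $\lesssim$ and $\asymp$ hide positive constants depending at most on $\eta$. We write $a\gg b$ for $a/b\to\infty$.

## 3 Partial identification

**Proposition 1.** Under Assumptions 1–3, the identified set of $\mathrm{PB}$ is $[\Lambda,\Upsilon]$, where
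$$\Lambda=1-\mathbb E\sum_{k=1}^K\min\{p_k(W),q_k(W)\},\qquad
\Upsilon=\mathbb E\sum_{k=1}^K\min\{p_k(W),\Delta_k(W)\}.\tag{1}$$

Appendix A.1 includes the short proof for completeness.

**Example 1:** The lower bound of de Aguas et al. under monotonicity equals $\Lambda$. Their upper bound is valid but, although stated to be sharp, can exceed $\Upsilon$. With one cell and both arms uniform on $[K]$, it equals $1-2/K$, whereas $\Upsilon=0$.

Without monotonicity, the sharp bounds of Lu et al. are $\mathbb E\max_k\Delta_k$ and $1-\mathbb E\max_k(p_k-\Delta_k)$. Within a cell, both are Lipschitz in the two distribution functions under the supremum norm. The Dvoretzky–Kiefer–Wolfowitz inequality therefore bounds their plug-in error by a constant multiple of
$$\sum_w\sqrt{\mathbb P(W=w)/n}\le\sqrt{d/n},$$
for every $K$. Under monotonicity, the upper endpoint becomes $\Upsilon=1-\mathbb E\sum_k(p_k-\Delta_k)_+$, and this uniformity in $K$ is lost.

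## 4 Limits to estimation and inference

Define
$$L=\log(ed),\quad m=\frac nd,\quad
\kappa=K\left(\frac Lm+\sqrt{\frac Lm}\right),\quad
\rho=\min\left\{1,\frac{\kappa}{L},\frac{\sqrt\kappa}{L}\right\}.$$
The quantity $\rho$ has the order shown in the table in Section 1. It equals 1 when $\kappa>L^2$, and
$$\rho=\frac{\min\{\kappa,\sqrt\kappa\}}{L}\ge\frac{\kappa}{L^2}\qquad\text{when }\kappa\le L^2.\tag{2}$$

**Example 2:** Suppose each cell contains immune units, spread over all tiers, and other units whom treatment moves from the lowest tier to the highest. The same data could arise from many units each moving up by one tier. Hence $\Upsilon$ counts the moving fraction once for every intermediate tier, up to the mass of that tier. If the two extreme tiers contain many immune units, this small fraction is hard to measure. Its estimation error is then repeated across all intermediate tiers.

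**Theorem 2.** There is an absolute constant $c>0$ such that the following hold for all $n,d\ge1$ and $K\ge3$.

(i) Every estimator satisfies $\sup_{P\in\mathfrak P}\mathbb E_P|\widehat\Upsilon-\Upsilon|\ge c\rho$.

(ii) Suppose a statistic $\widehat U$ satisfies $\mathbb P(\mathrm{PB}\le\widehat U)\ge0.95$ in every causal model obeying Assumptions 1–3. Then some $P\in\mathfrak P$ has
$$\mathbb P_P(\widehat U\ge\Upsilon+c\rho)\ge0.6.$$

Both statements remain true if the model is restricted to $\pi\equiv1/2$.

The proof, in Appendix A.3, places two explicit priors on the laws of Example 2.

## 5 Estimation and inference at the optimal rate

Both endpoints in (1) are built from terms $\mathbb P(W=w)\min\{p_k(w),v\}$, where $v$ is either $q_k(w)$ or $\Delta_k(w)$. In both cases $v\ge0$. The estimator proceeds as follows.

1. Split the data into a pilot sample and an evaluation sample.
2. For each cell and tier, use the pilot to place the relevant parameters in intervals contained in $[0,\infty)$.
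3. Approximate the term on these intervals by a polynomial of degree at most a small multiple of $L$. In sparsely sampled cells, first amplify the contrast between the arms.
4. Estimate the polynomial without bias from the evaluation sample, truncate, and sum over cells and tiers.

**Theorem 3.** For all $n,d\ge1$ and $K\ge3$, this construction gives estimators, depending only on the data and on $(d,K,\eta)$, such that
$$\sup_{P\in\mathfrak P}\mathbb E_P\left(|\widehat\Lambda-\Lambda|+|\widehat\Upsilon-\Upsilon|\right)\le C_\eta\,\rho.$$

Appendices A.4 and A.5 give the full construction and proof.

By Markov's inequality, $[\widehat\Lambda-20C_\eta\rho,\ \widehat\Upsilon+20C_\eta\rho]$ contains the whole identified interval with probability at least $0.95$. Its expected length exceeds $\Upsilon-\Lambda$ by $O(\rho)$. Thus Theorem 2(ii) is also tight.

**Corollary 4.** Fix $\eta$, and let $d$ and $K\ge3$ vary with $n$. The identified interval can be estimated consistently, uniformly over $\mathfrak P$, if and only if
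$$n\gg\frac{dK}{\log(ed)}+\frac{dK^2}{\log^3(ed)}.$$

Indeed, (2) shows that $\rho\to0$ exactly when $\kappa/L^2=K/(mL)+K/\sqrt{mL^3}\to0$.

## 6 Comparison with one-step corrections

A one-step approach learns which argument of each minimum is smaller. For a rule $\upsilon\in[0,1]^{K\times d}$, define
$$\Upsilon[P;\upsilon]=\mathbb E_P\sum_k\bigl\{(1-\upsilon_k(W))p_k(W)+\upsilon_k(W)\Delta_k(W)\bigr\}\ge\Upsilon.$$
With a known propensity score, the augmented inverse-probability-weighted score of a new unit has conditional mean $\Upsilon[P;\widehat\upsilon]$, where $\widehat\upsilon$ is the learned rule. Sequential refitting with positive scalar stabilizing weights targets a weighted average of such values. That average is the value of the averaged rule, so the next result covers it too.

**Proposition 5.** For all $n,d\ge1$ and $K\ge3$,
$$\inf_{\widehat\upsilon}\ \sup_{P\in\mathfrak P}\ \mathbb E_P\bigl\{\Upsilon[P;\widehat\upsilon]-\Upsilon\bigr\}\asymp\min\{1,K\sqrt{d/n}\},$$
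where the infimum ranges over all rules learned from the $n$ observations.

The proof is in Appendix A.6.

Learned rules therefore approach the sharp bound uniformly exactly when $n\gg dK^2$. Between this threshold and that of Corollary 4, the bound can be estimated consistently although no rule attaining it can be learned uniformly.

## 7 Discussion

With a categorical covariate, Theorems 2 and 3 settle how closely a uniformly valid region can approach the sharp interval under monotonicity. For bounded $d$, the rate is $\min\{1,K/\sqrt n\}$. For bounded $K$, it is $\min\{1,\sqrt{d/(nL)}\}$. The middle regime appears when both grow.

The results for $\Upsilon$ extend to a continuous outcome divided by fixed thresholds. The quantile coupling still attains $\Upsilon$, and our estimator uses only tier labels. The lower bound carries over by using one fixed distribution within each tier in both arms. We make no such claim for $\Lambda$, since monotonicity of the raw outcome imposes further constraints within tiers.

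These are worst-case results, and they do not conflict with root-$n$ inference at a fixed law. The constants in our estimator are large, and we have not studied its numerical performance. Smooth continuous covariates, and the exact dependence on $\eta$, are not addressed.

## Appendix A Proofs and derivations

### A.1 Proof of Proposition 1

Condition on a cell. Since $\mathbb P(Y^0=Y^1=k)\le\min(p_k,q_k)$, monotonicity gives the lower bound. To attain it, put mass $\min(p_k,q_k)$ at $(k,k)$. The remaining marginals have disjoint supports and tail differences $\Delta_k\ge0$. Their quantile coupling therefore has $Y^1>Y^0$.

Monotonicity also gives $\Delta_k=\mathbb P(Y^0\le k<Y^1)$. Hence $\mathbb P(Y^0=k<Y^1)\le\min(p_k,\Delta_k)$. Let $F_0,F_1$ be the marginal distribution functions. In their quantile coupling, this event corresponds to the interval $(\max\{F_0(k-1),F_1(k)\},F_0(k)]$, whose length is $\min(p_k,\Delta_k)$.

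Choose these couplings in each cell and draw $A$ independently of the potential outcomes given $W$. This attains both endpoints, and mixtures attain all intermediate values. ∎

### A.2 Two polynomial tools

Let $\phi$ be the Jackson probability density, proportional to $\{\sin(u/4)/u\}^4$. It is symmetric and has a finite second moment. Its characteristic function $\widehat\phi$ is continuous, nonnegative, and zero outside $(-1,1)$.

Take $I=[\alpha,\beta]\subset[0,\infty)$ with $\alpha<\beta$, a point $z\in I$, and a real $J>0$. Write
$$z=\alpha\cos^2(\theta/2)+\beta\sin^2(\theta/2),\qquad\theta\in[0,\pi].$$
The *$J$-perturbation* $z^*$ of $z$ in $I$ is the same expression evaluated at $\theta+T/J$, where $T\sim\phi$.

**Lemma 6.** (a) We have
$$|z^*-z|\le|I|\,|T|/J,\qquad|\sqrt{z^*}-\sqrt z|\le(\sqrt\beta-\sqrt\alpha)|T|/J.$$

(b) The law of $z^*$ is a polynomial in $z$ of degree at most $J$, whose coefficients are absolutely continuous signed measures on $I$. At a complex $z$ within $R|I|$ of the midpoint of $I$, where $R\ge1$, this polynomial has total mass 1 and variation norm at most $(15R)^J$.

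*Proof.* For (a), note that $dz/d\theta=(\beta-\alpha)\sin(\theta/2)\cos(\theta/2)$. Cauchy–Schwarz gives $\sqrt z\ge(\sqrt\alpha+\sqrt\beta)|\sin(\theta/2)\cos(\theta/2)|$. Both bounds follow by integration.

For (b), fold $\theta+T/J$ into $[0,\pi]$ without changing its cosine. The resulting angle $\psi$ has density
$$\frac1\pi\Bigl\{1+2\sum_{1\le j\le J}\widehat\phi(j/J)\cos(j\theta)\cos(j\psi)\Bigr\}.$$
Here $\cos(j\theta)=Q_j((\alpha+\beta-2z)/|I|)$, where $Q_j$ is the Chebyshev polynomial. Since $|Q_j(u)|\le(2|u|+1)^j$ on $\mathbb C$, the variation norm is at most $(2\lfloor J\rfloor+1)(5R)^{\lfloor J\rfloor}\le(15R)^J$. ∎

**Lemma 7.** Let $N$ have six independent Poisson coordinates with mean vector $\lambda$. Let $g$ be a real polynomial of degree at most $D$, and form $\widehat g$ by replacing powers with falling factorials of $N$. Then $\mathbb E\widehat g=g(\lambda)$. If $|g|\le G$ on the complex polydisc $|z_j-\lambda_j|\le\sqrt{2D\lambda_j}$, then $\mathbb E\widehat g^{\,2}\le64G^2$.

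*Proof.* Comparing coefficients in
$$\mathbb E\prod_j(1+a_j)^{N_j}(1+b_j)^{N_j}=\exp\sum_j\lambda_j(a_j+b_j+a_jb_j)$$
gives unbiasedness and the standard identity
$$\mathbb E\widehat g^{\,2}=\sum_{i\in\mathbb N^6}\frac{\lambda^i}{i!}\{\partial^ig(\lambda)\}^2.$$
By Cauchy's estimate, each nonzero summand is at most $G^2\,i!/(2D)^{|i|}\le G^22^{-|i|}$. Summing proves the claim. ∎

### A.3 Proof of Theorem 2

**Reduction to testing.** We construct two priors and a number $b$ with the following properties:

- Under the first prior, $\Upsilon\le b$ with probability at least $0.9$.
- Under the second, $\Upsilon\ge b+c'\rho$ with probability at least $0.9$, for an absolute $c'>0$.
- The two mixture laws of the sample are within total variation distance $0.1$.

Thresholding any estimator at $b+c'\rho/2$ then shows that, under one of the priors, its error is at least $c'\rho/2$ with probability at least $0.35$. This proves (i).

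For (ii), Proposition 1 implies that $\mathbb P_P(\widehat U\ge\Upsilon)\ge0.95$ for every $P$. Thus $\widehat U\ge b+c'\rho$ has probability at least $0.85$ under the second mixture and at least $0.75$ under the first. Under the first prior, $\widehat U-\Upsilon\ge c'\rho$ consequently has probability at least $0.65$.

**The family of laws.** Put $y=m/(K-2)$. In every cell and arm, give weight $m$ to each of tiers 1 and $K$, and weight $y$ to every other tier. In cell $w$, add $\xi_w\ge0$ to tier 1 of the control arm and to tier $K$ of the treated arm. Normalize all weights jointly to obtain $P_\xi$.

This law has $\pi\equiv1/2$ and $\Delta_k(w)=\xi_w/(3m+\xi_w)$ for $k<K$, so it belongs to $\mathfrak P$. By (1),
$$\Upsilon(P_\xi)=F\left(\frac1d\sum_w\frac{\xi_w}m,\ \frac1d\sum_w\frac{\min(\xi_w,y)}y\right),\qquad F(a_1,a_2)=\frac{a_1+a_2}{3+a_1}.\tag{3}$$
On $[0,\infty)\times[0,1]$, the function $F$ is increasing and $1/3$-Lipschitz in each argument.

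Consider independent Poisson counts whose means are the unnormalized weights. Their total has mean at least $6n$, so it is below $n$ with probability at most $(6e^{-5})^n<0.041$. Otherwise, selecting $n$ of the points at random gives a sample from $P_\xi^n$. It therefore suffices to make the two Poisson mixtures $0.01$-close in total variation.

**Large $d$.** Let $c_1<1$ be a sufficiently small absolute constant and $d_0\ge100$ a sufficiently large one. First suppose that $d\ge d_0$ and $\kappa\le c_1L^2$. Set
$$B=L+\sqrt{mL},\qquad J=15L,\qquad\alpha=(y-B/2)_+,$$
$$\xi(u)=\alpha+\tfrac B2\{1-\cos(\theta+u/J)\},$$
where $\theta\in(0,\pi/2]$ is chosen so that $\xi(0)=y$. Under the prior labeled $\pm$, let the $\xi_w$ be independent copies of $\xi(T)$, where $T$ has density $\phi(u)(1\pm\cos2u)$.

For $|\omega|\le1$, we have $\int e^{i\omega u}\cos(2u)\phi(u)\,du=0$. Hence both densities integrate to 1, and the two priors have the same moments of $\xi_w$ through order $J$.

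*The mixtures are close.* Only two counts per cell depend on $\xi_w$, and each has mean $m+\xi_w$. Take likelihood ratios with respect to two Poisson counts with mean $\ell=m+\alpha+B$. For common means $\ell+a$ and $\ell+a'$, the inner product of the likelihood ratios is $e^{2aa'/\ell}$. Here $|a|,|a'|\le B$ and $2B^2/\ell\le4L$. Expanding the exponential, the squared $L^2$ distance between the two mixture likelihood ratios is at most
$$4\sum_{j>J}\frac{(4L)^j}{j!}\le4e^{-J+4eL}\le4e^{-4L}.$$
The total variation distance over all cells is therefore at most $de^{-2L}\le0.01$.

*The targets are separated.* Taylor's theorem gives
$$|\xi(u)-y-\sigma u/J|\le\frac{Bu^2}{4J^2},\qquad
\sigma=\sqrt{(y-\alpha)(B-y+\alpha)}\ge\tfrac12\min\{B,\sqrt{yB}\}.$$
The identity $|u|=\frac2\pi\int_0^\infty(1-\cos\omega u)\,\omega^{-2}d\omega$ yields
$$\gamma:=-\int|u|\cos(2u)\phi(u)\,du=\frac1\pi\int_1^3\frac{\widehat\phi(\omega-2)}{\omega^2}\,d\omega>0.$$
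Since $2\min(\xi,y)=\xi+y-|\xi-y|$ and the prior means agree,
$$\mathbb E_+\min(\xi,y)-\mathbb E_-\min(\xi,y)=\frac{\gamma\sigma}J+O(B/J^2)\ge\frac{\gamma\sigma}{2J}.$$
The last step uses $B/y\le\kappa\le c_1L^2$ and $d\ge d_0$. By symmetry of $T$, the common mean of $\xi$ is $y+O(B/J^2)\le2y\le2m$.

Now replace the two averages in (3) by their expectations. The values under the two priors differ by at least
$$\frac{\gamma\sigma}{10Jy}\gtrsim\frac{\min\{B/y,\sqrt{B/y}\}}L\gtrsim\rho,$$
because $B/y\ge\kappa/3$. Each average in (3) has standard deviation at most $\kappa/\sqrt d$, which is at most $\rho L^2/\sqrt d$ by (2). For large $d_0$, Chebyshev's inequality gives the required separation.

If $d\ge d_0$ and $\kappa>c_1L^2$, increase the real parameter $m$ in the construction until $\kappa=c_1L^2$. The total weight is still at least $6n$. By (2), the separation is now at least a positive absolute constant, which suffices.

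**Small $d$.** If $d<d_0$, then $\rho\lesssim\min\{1,K/\sqrt n\}$. Compare $\xi_w\equiv y$ with $\xi_w\equiv y-\delta$, where $\delta=\min\{y,0.01\sqrt{m/d}\}$.

The Hellinger bound shows that Poisson vectors with means $\lambda,\lambda'$ are within total variation distance $\|\sqrt\lambda-\sqrt{\lambda'}\|_2$. Here that is at most $\sqrt{2d\delta^2/(4m)}\le0.01$. By (3), the targets differ by at least $\delta/(4y)\gtrsim\min\{1,K/\sqrt n\}$. ∎

### A.4 Derivation of the estimator for one cell and tier

Fix a cell and a tier $k$. Classify its units by arm and by whether $Y<k$, $Y=k$ or $Y>k$. Under Poisson sampling this gives six independent counts, with means $\lambda_{a,<},\lambda_{a,=},\lambda_{a,>}$. Let $\mu_a$ be the total mean in arm $a$, and set
$$\mu=\mu_0+\mu_1,\quad y=\lambda_{0,=},\quad p=\frac y{\mu_0},\quad v=\frac{V}{\mu_0\mu_1},\quad t=\mu\min(p,v).$$
For $\Upsilon$, take $V=\mu_0\lambda_{1,>}-\mu_1\lambda_{0,>}$, so that $v=\Delta_k$. For $\Lambda$, take $V=\mu_0\lambda_{1,=}$, so that $v=q_k$. At $\mu=0$, set $p=v=t=0$.

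Call $\lambda\ge0$ *admissible* if $\mu_0,\mu_1\ge\eta\mu$ and $V\ge0$. The admissible set is closed, and $p,v\in[0,1]$ on it.

**Lemma 8.** Let $B=L+\sqrt{\mu L}$. From two independent Poisson vectors $N,N'$ with an unknown admissible mean $\lambda$, one can construct $\widehat t$ such that
$$|\mathbb E\widehat t-t|\lesssim\frac{\min\{B,\sqrt{\mu pB}\}}L+\frac B{L^2},\qquad
\mathbb E(\widehat t-t)^2\lesssim e^{L/4}B^2.$$

*Proof.* **Step 1: the pilot.** Let $\tilde\lambda$ minimize $\|\sqrt{N'}-\sqrt{\tilde\lambda}\|_2$ over admissible vectors. Tildes denote quantities evaluated at $\tilde\lambda$. Put
$$Z=\|\sqrt{\tilde\lambda}-\sqrt\lambda\|_2,\qquad s=10\sqrt L,\qquad\mathcal E=\{Z\le s\}.$$
The Poisson Chernoff bound gives $\mathbb P(|\sqrt{N'_j}-\sqrt{\lambda_j}|>u)\le2e^{-u^2}$. Since $Z\le2\|\sqrt{N'}-\sqrt\lambda\|_2$,
$$\mathbb P(Z>u)\le12e^{-u^2/24},\qquad\mathbb P(\mathcal E^c)\le12e^{-4L}.\tag{4}$$
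The functions $\mu p$ and $\mu v$ have bounded gradients on the convex cone $\{\lambda\ge0:\mu_0,\mu_1\ge\eta\mu\}$. Thus
$$|\tilde t-t|\lesssim\|\tilde\lambda-\lambda\|_1\le Z(2\sqrt\mu+Z).\tag{5}$$
We always have $\tilde B\le B(1+Z)$, and on $\mathcal E$ we have $\tilde B\asymp B$. Steps 2–4 condition on a pilot in $\mathcal E$.

**Step 2: the polynomial.** Let $J=c_0L$, where $c_0\le1$ will be chosen in Step 4. For $z\in\{\mu_0,\mu_1,y\}$, define
$$I_z=\bigl[(\sqrt{\tilde z}-s)_+^2,\ (\sqrt{\tilde z}+s)^2\bigr].$$
Then $z\in I_z$ and $s\sqrt z\le|I_z|\lesssim B$. Take independent $J$-perturbations $\mu_0^*,\mu_1^*,y^*$ in these intervals, and put $\mu^*=\mu_0^*+\mu_1^*$.

The ratio $v$ is not a polynomial in $\lambda$. We instead perturb
$$\zeta=v\,h(\mu_0)h(\mu_1)=V\,\frac{h(\mu_0)}{\mu_0}\,\frac{h(\mu_1)}{\mu_1},$$
where $h$ is a polynomial of degree $r$ with $h(0)=0$. Then $\zeta$ is a polynomial in $\lambda$ of degree at most $2r$. There are two cases.

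- *Heavy cell: $\tilde\mu\ge9s^2/\eta$.* Set $r=1$ and $h(z)=z/\tilde\mu$. Every point of $I_{\mu_a}$ is of order $\tilde\mu\asymp\mu\gtrsim B$. By (5), $|\zeta-\tilde\zeta|\le C_1\tilde B/\tilde\mu$ for a constant $C_1$. Let $I_\zeta$ be the interval with this radius around $\tilde\zeta$, intersected with $[0,\infty)$. Its length is of order $B/\mu$.

- *Light cell: $\tilde\mu<9s^2/\eta$.* Put $H=128s^2/\eta$, so that $\mu,\mu^*\le H/4$. Set
$$r=\left\lfloor\sqrt{H/(4\mu^*)}\right\rfloor\ge1,\qquad
h(z)=\frac{1-Q_r(1-2z/H)}2,\qquad I_\zeta=[0,1].$$
Since $h(H\sin^2\theta)=\sin^2(r\theta)$, we have $\zeta\in I_\zeta$.

In the light case, $r\theta\le\pi/2$ whenever $0<z=H\sin^2\theta\le4\mu^*$. On this range,
$$h(z)\gtrsim\frac z{\mu^*},\qquad\frac{d\log h}{d\log z}=\frac{r\tan\theta}{\tan r\theta}\in[0,1].\tag{6}$$
In the heavy case, the logarithmic derivative equals 1.

Using a fourth independent draw from $\phi$, let $\zeta^*$ be the $(J/r)$-perturbation of $\zeta$ in $I_\zeta$. Define
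$$t^*=\mu^*\min\left\{1,\ \frac{y^*}{\mu_0^*},\ \frac{\zeta^*}{h(\mu_0^*)h(\mu_1^*)}\right\}.$$
The denominators are positive almost surely. Given the pilot, $t^*$ is a bounded function of the starred variables alone.

Integrate $t^*$ against the four measure-valued polynomials of Lemma 6, integrating over $\zeta^*$ first. This defines a polynomial $g$ in $\lambda$, computable from the pilot, of degree at most $3J+2r(J/r)=5J$. Its value at the true $\lambda$ is $\mathbb Et^*$, where the expectation is over the perturbations.

**Step 3: approximation error.** Let $\tau=\max_{i\le4}|T_i|/J$, where $T_1,\dots,T_4$ are the four draws. We show that
$$|t^*-t|\lesssim\min\{B,\sqrt{\mu pB}\}\,\tau+B\tau^2.\tag{7}$$
By Lemma 6(a), the square roots of $\mu_0,\mu_1,y$ move by at most $\varepsilon=2s\tau$. If $\varepsilon\ge\frac12\sqrt{\eta\mu}$, then both $t\le\mu$ and $t^*\le\mu^*$ are $O(\varepsilon^2)=O(B\tau^2)$, and (7) holds.

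Otherwise, $\mu_a^*/\mu_a$ lies in $[1/4,9/4]$ and equals $1+O(\varepsilon/\sqrt\mu)$. By the bounds on the logarithmic derivative, the same is true of $h(\mu_a^*)/h(\mu_a)$. Also $h(\mu_a)\asymp1$, by (6) in a light cell and directly in a heavy cell. Put $v'=\zeta^*/\{h(\mu_0)h(\mu_1)\}$. Then
$$t^*=\{1+O(\varepsilon/\sqrt\mu)\}\ \mu\min\{1,y^*/\mu_0,v'\}.$$
Using $|y^*-y|\le2\varepsilon\sqrt y+\varepsilon^2$ and $y\le\mu p$, we obtain
$$|t^*-\mu\min(p,v')|\lesssim\varepsilon\sqrt y+\varepsilon^2\lesssim\sqrt{\mu pL}\,\tau+L\tau^2.$$
This is within (7), because $\sqrt{\mu pL}\le\min\{B,\sqrt{\mu pB}\}$.

It remains to replace $v'$ by $v$. Here we use $I_\zeta\subset[0,\infty)$, which for $\Upsilon$ relies on monotonicity. By Lemma 6(a),
$$\begin{aligned}
\mu|\min(p,v')-\min(p,v)|
&\le\mu\min\bigl\{|v'-v|,\ 2\sqrt p\,|\sqrt{v'}-\sqrt v|\bigr\}\\
&\lesssim\mu r\tau\min\bigl\{|I_\zeta|,\sqrt{p|I_\zeta|}\bigr\}.
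\end{aligned}$$
In a heavy cell, this is $O(\tau\min\{B,\sqrt{\mu pB}\})$. In a light cell, $r\lesssim\sqrt{L/\mu}$, so it is $O(\tau\sqrt{\mu pL})$. This proves (7).

Since $\mathbb E\tau^j\lesssim J^{-j}$ for $j=1,2$, the difference $g(\lambda)-t$ obeys the stated bias bound once $c_0$ is fixed.

**Step 4: second moment.** Consider the complex polydisc around $\lambda$ with radii $\sqrt{10L\lambda_j}$. On it, each $z\in\{\mu_0,\mu_1,y\}$ moves by at most $\sqrt{30Lz}\le|I_z|$. By Lemma 6(b), each of the first three measures has variation norm at most $30^J$.

In a heavy cell, $V$ moves by $O(\mu B)$, so $\zeta$ moves by $O(|I_\zeta|)$. In a light cell, all coordinates remain $O(H)$. The Chebyshev bound and the maximum principle give $|h(z)/z|\le C^r/H$ there, and hence $|\zeta|\le C^r$ after enlarging $C$. In either case, Lemma 6(b) with parameter $J/r$ bounds the norm of the fourth measure by $(15C^r)^{J/r}\le(15C)^J$.

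Moreover, $|t^*-t|\lesssim B$ for all possible values of the starred variables. In a light cell, both terms are at most $H$. In a heavy cell, the first three variables move by $O(B)$, the fourth moves by $O(B/\mu)$, and $\mu_a^*\asymp\mu$.

Each measure has total mass 1. It follows that $|g-t|\lesssim C_2^JB$ on the polydisc, where $t$ is held at its true value and $C_2$ depends on $\eta$ but not on $c_0$. Choose $c_0$ so that $C_2^{2J}\le e^{L/4}$. Lemma 7, applied to $g-t$ with $D=5L$, gives
$$\mathbb E\bigl[(\widehat g(N)-t)^2\mid N'\bigr]\lesssim e^{L/4}B^2\qquad\text{on }\mathcal E.$$

**Step 5: truncation.** Let $\widehat t$ be the projection of $\widehat g(N)$ onto $[\tilde t-M,\tilde t+M]$, where $M=C_3e^{L/2}\tilde B$. By (5), we can choose $C_3$ so that $|\tilde t-t|\le M/2$ on $\mathcal E$. On this event, projection does not increase the distance to $t$. It changes the conditional mean by at most
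$$\frac2M\,\mathbb E\bigl[(\widehat g-t)^2\mid N'\bigr]\lesssim e^{-L/4}B.$$
For every pilot, $|\widehat t-t|\lesssim e^{L/2}B(1+Z)^2$. By (4) and Cauchy–Schwarz,
$$\mathbb E\bigl[(\widehat t-t)^2\,\mathbb I(\mathcal E^c)\bigr]\lesssim e^{-L}B^2.$$
Both additional contributions to the bias are therefore $O(B/L^2)$, and the second-moment bound also follows. ∎

### A.5 Proof of Theorem 3

If $\kappa>L^2$, any estimates in $[0,1]$ suffice. Assume $\kappa\le L^2$.

First suppose that we have two independent samples, each of Poisson size with mean $\nu=n/4$. Cell $w$ has $\mu_w=\nu\,\mathbb P(W=w)$ and $B_w=L+\sqrt{\mu_wL}$. Apply Lemma 8 to every cell and tier, and form $\nu^{-1}\sum_{w,k}\widehat t_{wk}$. The two choices of $V$ estimate $\Upsilon$ and $1-\Lambda$.

By Cauchy–Schwarz and the definition of $\kappa$,
$$K\sum_wB_w\le n\kappa,\qquad
\sum_{w,k}\sqrt{\mu_wp_k(w)B_w}\le n\sqrt\kappa,\qquad
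K^2\sum_wB_w^2\le\frac{2n^2\kappa^2}d.$$
By (2), the total bias is
$$O\bigl(\min\{\kappa,\sqrt\kappa\}/L+\kappa/L^2\bigr)=O(\rho).$$
Different cells are independent. Within a cell, we bound the standard deviation of the sum by the sum of the standard deviations. The overall standard deviation is then
$$O\bigl(e^{L/8}\kappa/\sqrt d\bigr)=O(\kappa/L^2)=O(\rho).$$
Projecting the estimates onto $[0,1]$ cannot increase their error.

With exactly $n$ observations, draw the two Poisson sizes and use disjoint parts of the data. If their sum exceeds $n$, return zero. This event has probability at most $e^{-n/6}$.

Finally, $\kappa\ge\sqrt{dL/n}$ implies $\kappa/L\ge n^{-1/2}$ and $\sqrt\kappa/L\gtrsim n^{-1/4}$. Hence $\rho\gtrsim n^{-1/2}$, and the overflow event adds only $O(\rho)$ to the risk. Averaging over the auxiliary Poisson sizes gives a nonrandomized estimator with no greater risk. ∎

### A.6 Proof of Proposition 5

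For the upper bound, the rule $\upsilon\equiv0$ has excess at most 1. The empirical rule $\widehat\upsilon_k=\mathbb I(\widehat\Delta_k<\widehat p_k)$ has excess at most
$$\sum_w\mathbb P(W=w)\sum_k\bigl\{|\widehat p_k(w)-p_k(w)|+|\widehat\Delta_k(w)-\Delta_k(w)|\bigr\}.$$
Use an arbitrary outcome distribution in any empty arm. Each expression in braces has expectation $O(\{n\,\mathbb P(W=w)\}^{-1/2})$. The expected excess is therefore $O(K\sqrt{d/n})$.

For the lower bound, take $W$ uniform and $\pi\equiv1/2$. In every cell, set $p_1=1/2$, $p_K=1/4$, and $p_k=\bar p:=1/\{4(K-2)\}$ for $1<k<K$. Put
$$\delta=\min\{\bar p/2,\ 1/(5\sqrt m)\}.$$
Obtain the treated distribution in cell $w$ by moving mass $\bar p+\epsilon_w\delta$ from tier 1 to tier $K$, where the $\epsilon_w$ are independent uniform signs. All these laws belong to $\mathfrak P$, with $q_1\ge1/8$ and $q_K\ge1/4$.

Flipping one sign changes the vector of square-root probabilities by at most $\sqrt{6\delta^2/d}$ in Euclidean norm. The corresponding sample laws are thus within total variation distance $\sqrt{6m\delta^2}<1/2$.

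For an intermediate tier, the excess contributed by $(w,k)$ is $\delta\widehat\upsilon_k(w)/d$ when $\epsilon_w=1$, and $\delta\{1-\widehat\upsilon_k(w)\}/d$ when $\epsilon_w=-1$. Its expectation over the data and the signs is therefore at least $\delta/(4d)$. The two extreme tiers contribute a nonnegative excess. Summing gives an expected excess of at least
$$(K-2)\delta/4\gtrsim\min\{1,K\sqrt{d/n}\}.\qquad∎$$
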